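# Kalman Filtering under Huber Contamination without Stability or Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman filter is the standard method for online linear regression with a moving parameter, and a single outlier can ruin it. We study the case where each observation is replaced by an arbitrary vector with probability $\eta$. Existing guarantees for constant $\eta$ require a time-invariant, uniformly stable and completely observable system. We give an efficient filter for arbitrary time-varying linear Gaussian systems, assuming only a bound $p$ on the prediction error of the ordinary Kalman filter. Below a contamination threshold that depends only on $p$, it follows the Kalman filter run on the uncorrupted data to within average Huber loss $O(\eta\log(1/\eta))$, independently of the state dimension and the horizon. With non-degenerate process noise, the same rate holds in mean square at every step. Lower bounds show that the rate is optimal for scalar observations, and that the threshold is right up to polynomial factors.

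## 1 INTRODUCTION

The Kalman filter [11] estimates a moving parameter from noisy linear measurements. It is used in tracking, forecasting and online regression with drifting coefficients. Because its estimate is linear in the data, one corrupted measurement can move it arbitrarily far. Schick and Mitter [15] analyzed filtering under a small, known perturbation of Gaussian noise, and asked what is possible when the perturbation is large and unknown. Chen, Koehler, Moitra and Yau [5] gave the first strong answer. In their model, which follows Huber [10], an adversary controls a random $\eta$ fraction of the measurements.

Their answer covers time-invariant systems that are completely observable and uniformly stable, meaning that the powers of the transition matrix are bounded. Many common uses of the filter lie outside this class. The constant-velocity model of a moving object is not uniformly stable, and regression with changing covariates is not time-invariant. The difficulty is that a large residual has two explanations: the measurement is corrupted, or the filter has lost the state. A filter that trusts large residuals is open to attack, and one that distrusts them may never recover.

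In this work we remove all three assumptions. We ask only that the ordinary Kalman filter would work on clean data: its mean squared prediction error should be at most $p$ times the variance of the measurement noise. That filter, with access to every uncorrupted measurement, is also our benchmark.

Our algorithm has two layers. The lower layer is a Kalman filter fed with clipped residuals. The upper layer keeps a matrix that describes how far, and in which directions, the estimate may have strayed from the benchmark. This matrix sets the clipping level. It grows along the measured directions when a residual exceeds its confidence width, and shrinks otherwise.

For $m$-dimensional observations and an absolute constant $c_0>0$, we prove the following.

- If $\eta p^4\le c_0(1-2\eta)^{16}$, the average Huber loss between our predictions and the benchmark's is $O(\eta(m+\log(1/\eta)))$. The hidden factor is polynomial in $1+p$ and $1/(1-2\eta)$ and depends on nothing else (Theorem 1).
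- With non-degenerate process noise and a similar condition, the same rate holds for the mean squared state error at every step (Theorem 2).
- For detectable time-invariant systems with spectral radius at most one and non-degenerate process noise, this extends to every $\eta<1/2$ (Corollary 3).
- The rate $\eta\log(1/\eta)$ cannot be improved. If $2\eta p\ge(1-2\eta)^2$, there is a system on which every filter diverges (Theorem 4).

## 2 RELATED WORK

Robust versions of the Kalman filter go back to Masreliez and Martin [12], who bound the influence of each residual. Duran-Martin et al. [8] obtain bounded influence by reweighting the likelihood. Bounded influence concerns one observation, and does not by itself control the error accumulated under persistent contamination. Adaptive saturation levels appear in the observers of Alessandri and Zaccarian [1] and in the zooming quantizers of Brockett and Liberzon [3].

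The closest work, and to our knowledge the strongest, is Chen et al. [5]. They use sum-of-squares programming to compete with an oracle that knows which measurements are corrupted, for contamination rates close to $1/2$. Besides needing the three assumptions above, their excess risk depends on the state dimension and grows slowly with the horizon. They also treat smoothing and prove high-probability bounds. We treat prediction and bound expectations.

When the corrupted times are known, the problem becomes filtering with erasures, for which Sinopoli et al. [16] found a critical erasure rate. Sahai and Mitter [14] relate instability to the error exponent of a noisy channel. Our divergence result is of the same kind.

For a parameter that does not move, Chen et al. [4] solve contaminated online regression with arbitrary covariates, with error of order $\eta^2\log(1/\eta)$. Diakonikolas et al. [6] study optimal rates and computational barriers for static regression with clean covariates. Ruwanpathirana and Tyagi [13] learn unknown dynamics from corrupted data. Our dynamics are known.

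We use three existing tools. The indicator that a residual exceeds a confidence width plus a noise allowance is used by Wu, Iyer and Wang [17] to discard outdated bandit models. Lemma 1 is an energy inequality of the kind behind the $H^\infty$ bounds of Hassibi and Kailath [9]. Potentials that add the trace of a matrix to a quadratic form in its inverse are familiar from full-matrix AdaGrad [7].

## 3 METHODOLOGY

We describe the model first, then the filter, and then its analysis. Throughout, $|\cdot|$ is the Euclidean norm and $\mathrm{clip}(x,r)$ is the projection of $x$ onto the centered ball of radius $r$.

### 3.1 Problem Setting and Formulation

A state $\theta_t\in\mathbb R^d$ and a clean observation $y_t^*\in\mathbb R^m$ follow
$$\theta_1\sim N(0,P_1),\qquad \theta_{t+1}=A_t\theta_t+N(0,\Sigma_t),\qquad y_t^*=C_t\theta_t+N(0,I),$$
with independent noises. The matrices are deterministic and known. Any nonsingular measurement covariance can be reduced to $I$ by rescaling. Regression with drifting coefficients is the case $A_t=I$, $C_t=x_t^\top$.

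Let $0<\eta<1/2$. At each time an independent coin $b_t\sim\mathrm{Bernoulli}(\eta)$ is tossed. The learner sees $y_t=y_t^*$ if $b_t=0$, and a vector chosen by an adversary if $b_t=1$. It must output $\hat\theta_t$ from $y_1,\dots,y_{t-1}$. We consider two adversaries, neither of which sees future coins.

- A *causal* adversary sees $y^*_1,\dots,y^*_t$ and $b_1,\dots,b_t$, and may use independent randomness.
- An *omniscient* adversary also sees all states and all clean observations, past and future.

The benchmark is $k_t=\mathbb E[\theta_t\mid y^*_1,\dots,y^*_{t-1}]$, whose error covariance is $P_t$. With $S_t=I+C_tP_tC_t^\top$ and $K_t=P_tC_t^\top S_t^{-1}$, the Kalman recursions [2] are
$$k_{t+1}=A_t(k_t+K_t\zeta_t),\qquad \zeta_t=y_t^*-C_tk_t,\qquad k_1=0,$$
$$P_{t+1}=A_t\big[(I-K_tC_t)P_t(I-K_tC_t)^\top+K_tK_t^\top\big]A_t^\top+\Sigma_t. \tag{1}$$
The innovation $\zeta_t\sim N(0,S_t)$ is independent of the earlier clean observations. Restricting the state to the range of $P_t$ if necessary, we take $P_t\succ0$.

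**Assumption 1.** A number $p$ is known with $\mathrm{tr}(C_tP_tC_t^\top)\le p$ for all $t$.

Define
$$\gamma=1-2\eta,\qquad \kappa=1+p,\qquad \Lambda=2^{23}p/\gamma^4,\qquad \tau^2=8\kappa\big(m+\ln(1/\eta)\big).$$
We enlarge $p$ if necessary so that $\Lambda\ge1$. We measure error by the Huber-type loss $\ell(x)=\min\{|x|^2,\tau|x|\}$. For the squared loss we use one more assumption.

**Assumption 2.** A number $\alpha\in(0,1)$ is known with $\Sigma_t\succeq\alpha P_{t+1}$ for all $t$.

When Assumption 2 is not imposed we set $\alpha=0$. In both cases let $\rho=\sqrt{1-\alpha}$.

**Remark 1.** Assumption 1 says that $\mathbb E|C_t(k_t-\theta_t)|^2\le p$. The state may grow exponentially, and parts of it may never be observed. Against a causal adversary, $\theta_t-k_t$ is independent of $\hat\theta_t-k_t$, so $\mathbb E|\hat\theta_t-k_t|^2$ is exactly the excess mean squared error over the benchmark.

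### 3.2 A Kalman Filter with a Matrix of Doubt

We work in coordinates whitened by $P_t$. Let
$$a_t=P_t^{1/2}C_t^\top,\qquad F_t=P_{t+1}^{-1/2}A_t(I-K_tC_t)P_t^{1/2},\qquad G_t=P_{t+1}^{-1/2}A_tK_t,$$
so that $\|a_t\|_F^2\le p$. We use the following constants, which are not optimized:
$$\beta=\frac{\gamma^2}{64},\qquad B=\frac{1024}{\gamma^3},\qquad c=\frac1{8B},\qquad s=\frac{32B\tau}{\gamma}.$$
Note that $\Lambda=1024p/(\gamma c)$. The filter has two more parameters, $\mu$ and $w$, which will always satisfy
$$\eta\le\mu\le\Lambda^{-4},\qquad w\ge s\sqrt{\kappa/p}. \tag{2}$$

**Algorithm 1.** Set $\hat\theta_1=0$ and $D_1=0\in\mathbb R^{d\times d}$. At time $t$, with the subscript $t$ omitted:

1. Output $\hat\theta$, receive $y$, and set $r=y-C\hat\theta$.
2. Set $\sigma=\|Da\|_F$, $\ \omega=w+\sigma$ and $h=c/(\sqrt p\,\omega)$.
3. Set $z=+1$ if $|r|>\sigma+s$, and $z=-1$ otherwise. Set $\psi=\mathrm{clip}(r,s+\beta\sigma)$.
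4. Compute
$$\tilde D=D+hz\,Da(I-hz\,a^\top Da)^{-1}a^\top D,\qquad u=\tfrac12hB\,\tilde Da\psi,\qquad \tilde\theta=\hat\theta+P^{1/2}u.$$
5. Set $\tilde y=C\hat\theta+\mathrm{clip}(r,\Lambda\omega)$ and $\hat\theta_{t+1}=A\big(\tilde\theta+K(\tilde y-C\tilde\theta)\big)$.
6. Set $D_{t+1}=(F\tilde DF^\top+\lambda GG^\top)/\rho$, where
$$\lambda=\frac{\omega}{\sqrt p}\times\begin{cases}\Lambda&\text{if }|r|>\Lambda\omega,\\ 1/\Lambda&\text{if }|r|\le\Lambda\omega\text{ and }\sigma>w,\\ \mu\Lambda&\text{otherwise.}\end{cases}$$

Each step takes a constant number of operations on matrices of size at most $d+m$.

**Testing.** The matrix $D$ records the filter's doubt about its own estimate, and $\sigma$ is the resulting confidence width. Line 4 raises or lowers the doubt according to the single bit $z$. The size of an outlier has no further effect on this update.

**Correction.** Line 4 also moves the estimate along the doubtful directions. It clips at a small fraction of $\sigma$, which allows the clean observations to prevail even when $\eta$ is near $1/2$.

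**Imputation.** Line 5 runs the Kalman update on a substitute observation $\tilde y$, which equals $y$ unless the residual is very large. Line 6 adds doubt in the directions that a wrong substitute would affect.

### 3.3 Error Analysis

Let $\bar\varepsilon_t=P_t^{-1/2}(k_t-\hat\theta_t)$ and $\delta_t=y_t^*-\tilde y_t$. Subtracting the two filter updates gives
$$\bar\varepsilon_{t+1}=F_t(\bar\varepsilon_t-u_t)+G_t\delta_t .$$
We separate out the effect of corruptions too small to notice. Put $\zeta_t^\circ=\zeta_t\mathbf 1\{|\zeta_t|\le\tau\}$ and
$$\delta'_t=b_t\mathbf 1\{\sigma_t\le w\}\big(\zeta_t^\circ-\mathrm{clip}(r_t,\Lambda\omega_t)\big),\qquad\text{so that}\qquad |\delta'_t|\le3\Lambda w\,b_t. \tag{3}$$
Define $\varepsilon'_1=0$, $\varepsilon'_{t+1}=F_t\varepsilon'_t+G_t\delta'_t$ and $\varepsilon_t=\bar\varepsilon_t-\varepsilon'_t$. Then
$$\varepsilon_{t+1}=F_t(\varepsilon_t-u_t)+G_t(\delta_t-\delta'_t). \tag{4}$$
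The clean residual splits as
$$r_t^*:=y_t^*-C_t\hat\theta_t=e_t+\zeta_t^\circ+n_t,\qquad e_t=a_t^\top\varepsilon_t,\qquad n_t=\zeta_t-\zeta_t^\circ+a_t^\top\varepsilon'_t .$$

Let $Q(x;D)=\sup_f(2f^\top x-f^\top Df)$, which equals $x^\top D^{-1}x$ when $D$ is invertible. Our potential is
$$\Phi_t=Q(\varepsilon_t;D_t)+\mathrm{tr}\,D_t,\qquad \Phi_1=0.$$
Its increments are described by
$$g_t=h_t(|e_t|^2+\sigma_t^2),\qquad \Gamma_t=B\psi_t^\top e_t+z_t(|e_t|^2-\sigma_t^2),$$
$$R_t=|\delta_t-\delta'_t|^2/\lambda_t+p\lambda_t,\qquad Z_t=-h_t\Gamma_t+\gamma h_t\sigma_t^2/16+R_t .$$

Write $\mathbb E_t$ for expectation over $b_t$ alone, given the clean trajectory, the adversary's randomness and the earlier coins. The quantities $e_t,n_t,\zeta_t^\circ,\sigma_t,h_t,\Phi_t$ are fixed under $\mathbb E_t$. For each $t$, both $D_t$ and $\hat\theta_t$ are bounded and $\lambda_t$ is bounded away from zero, so all moments below are finite.

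**Theorem 1.** *Suppose Assumption 1 holds and $\eta\Lambda^4\le1$. Run Algorithm 1 with $\rho=1$, $\mu=\eta$ and $w=s\sqrt{\kappa/p}$. For every causal adversary and every $T$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\ell\big(C_t(\hat\theta_t-k_t)\big)\le(2\kappa/\gamma)^{O(1)}\,\eta\big(m+\ln(1/\eta)\big),$$
*where the exponent is an absolute constant.*

*Proof.* We use Lemmas 1–4, stated after the proof, and Lemma 5 from the appendix. Here $\lesssim$ hides a factor $(2\kappa/\gamma)^{O(1)}$. Since $\Lambda\ge1$, we have $1/p\lesssim1$, and hence $s,w\lesssim\tau$.

**Step 1: Drift of the potential.** Let $h_0=c/(\sqrt p\,w)$, so that $h_t\le h_0$. In Lemma 4 we have $\mathbb E_tX_t\le47\le1024/16$ and $\mathbb E_tY_t\le4\sqrt p\,\mu\Lambda w$. Combining Lemmas 3 and 4 gives
$$\mathbb E_tZ_t\le-\frac\gamma8g_t-(1-\eta)Bh_t\,e_t^\top\zeta_t^\circ+N_t, \tag{5}$$
where
$$N_t=h_0\Big(2B\eta^2s^2+\frac{4B^2}{\gamma}|n_t|^2\Big)+4\sqrt p\,\mu\Lambda w .$$
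This inequality holds for either adversary whenever (2) holds.

For a causal adversary, $\zeta_t^\circ$ is symmetric and independent of $h_te_t$, so the middle term of (5) has mean zero. Summing Lemma 2 over $t$ and using $\Phi_{T+1}\ge0$, we get
$$\frac\gamma8\sum_{t\le T}\mathbb Eg_t\le\sum_{t\le T}\mathbb EN_t. \tag{6}$$

**Step 2: Small corruptions.** Apply Lemma 1 to $(\varepsilon'_t,\delta'_t)$ and sum over $t$. This gives $\sum_t|a_t^\top\varepsilon'_t-\delta'_t|^2\le\kappa\sum_t|\delta'_t|^2$. By (3),
$$\sum_{t\le T}\mathbb E|a_t^\top\varepsilon'_t|^2\le4\kappa\cdot9\eta\Lambda^2w^2T\lesssim\eta\tau^2T. \tag{7}$$
With Lemma 5, this yields $\sum_t\mathbb E|n_t|^2\lesssim\eta\tau^2T$. Since $\mu=\eta$, we conclude that $\sum_t\mathbb EN_t/h_0\lesssim\eta\tau^2T$.

**Step 3: The loss.** If $\sigma_t\le w$, then $g_t/h_0\ge|e_t|^2/2$. Otherwise $g_t/h_0\ge w(|e_t|^2+\sigma_t^2)/(2\sigma_t)\ge w|e_t|$. As $w\ge\tau$, in both cases $\ell(e_t)\le2g_t/h_0$. Finally, $C_t(k_t-\hat\theta_t)=e_t+a_t^\top\varepsilon'_t$ and $\ell(x+x')\le4\ell(x)+4|x'|^2$. The theorem follows from (6) and Step 2. ∎

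The following lemmas hold for either adversary under (2). They are proved in the appendix.

**Lemma 1 (Dissipation).** *We have $S_t=I+a_t^\top a_t\preceq\kappa I$. For all $x\in\mathbb R^d$ and $\delta\in\mathbb R^m$,*
$$|F_tx+G_t\delta|^2\le\rho^2\Big(|x|^2+|\delta|^2-(a_t^\top x-\delta)^\top S_t^{-1}(a_t^\top x-\delta)\Big).$$

This takes the place of stability and observability. In whitened coordinates, every Kalman filter dissipates whatever part of an error is visible in its output.

**Lemma 2 (One step).** *The matrices $D_t$ and $\tilde D_t$ are well defined and positive semidefinite, and*
$$\Phi_{t+1}\le\rho(\Phi_t+Z_t),\qquad g_t\le c\,\Phi_t,\qquad |\varepsilon_t|\le\Phi_t/2 .$$

**Lemma 3 (Gain from testing).**
$$\mathbb E_t\Gamma_t\ge\frac\gamma4(|e_t|^2+\sigma_t^2)+(1-\eta)B\,e_t^\top\zeta_t^\circ-2B\eta^2s^2-\frac{3B^2}{\gamma}|n_t|^2 .$$

When the error is much larger or much smaller than the width, the bit $z_t$ says so more often than not. When the two are comparable, the correction $\psi_t$ makes progress.

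**Lemma 4 (Cost of imputation).**
$$R_t\le\frac{\gamma X_t}{1024}\big(g_t+h_t|n_t|^2\big)+Y_t,$$
*where $(X_t,Y_t)=(16,\ 2\sqrt p\,\mu\Lambda w)$ if $b_t=0$, and $(X_t,Y_t)=(31/\mu,\ 2\sqrt p\,\Lambda w)$ if $b_t=1$.*

The loss in Theorem 1 is only linear in large errors. Under Assumption 2 we can control the square of the potential, and with it the mean squared error.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\eta\Lambda^8\le1$. Run Algorithm 1 with $\rho=\sqrt{1-\alpha}$, $\mu=\sqrt\eta$ and $w=s\sqrt{\kappa/p}/\alpha$. For every omniscient adversary and every $t$,*
$$\mathbb E\big|P_t^{-1/2}(\hat\theta_t-k_t)\big|^2\le\Big(\frac{2\kappa}{\gamma\alpha}\Big)^{O(1)}\eta\big(m+\ln(1/\eta)\big).$$

*Proof.* Now $\lesssim$ hides $(2\kappa/(\gamma\alpha))^{O(1)}$. We omit the subscript $t$ where possible.

**Step 1: Moments of the increment.** Lemma 2 gives $|e|\le\sqrt p\,\Phi/2$. Since $cB=1/8$ and $w\ge s/\alpha$,
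$$hBs|e|\le\alpha\Phi/16 .$$
As $|\zeta^\circ|\le s$, inequality (5) becomes
$$\mathbb E_tZ\le-\gamma g/8+\alpha\Phi/16+N .$$
Since $B\beta=16/\gamma$, we also have $|h\Gamma|\le hBs|e|+9g/\gamma$. Because $\mu^2=\eta$, we have $\mathbb E_tX^2\le16^2+31^2\le35^2$ and $\mathbb E_tY^2\le8p\mu^2\Lambda^2w^2$. Minkowski's inequality then gives
$$(\mathbb E_tZ^2)^{1/2}\le\alpha\Phi/16+10g/\gamma+N .$$

**Step 2: Contraction.** By Step 1,
$$\mathbb E_t(\Phi+Z)^2\le\Big(1+\frac\alpha8+\frac{3\alpha^2}{256}\Big)\Phi^2-\frac\gamma4g\Phi+\frac{300}{\gamma^2}g^2+2\Phi N+3N^2 .$$
Since $g\le c\Phi$ and $300c\le\gamma^3/4$, the two terms containing $g$ have a nonpositive sum. Also $2\Phi N\le\alpha\Phi^2/4+4N^2/\alpha$. The right side is therefore at most $(1+\alpha/2)\Phi^2+7N^2/\alpha$. By Lemma 2,
$$\mathbb E\Phi_{t+1}^2\le(1-\alpha/2)\,\mathbb E\Phi_t^2+7\,\mathbb EN_t^2/\alpha .$$
Hence $\sup_t\mathbb E\Phi_t^2\le14\alpha^{-2}\sup_t\mathbb EN_t^2$.

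**Step 3: Small corruptions.** Lemma 1 gives $|\varepsilon'_t|^2\le\sum_{j<t}(1-\alpha)^{t-j}|\delta'_j|^2$. By (3),
$$|\varepsilon'_t|^2\le9\Lambda^2w^2/\alpha,\qquad \mathbb E|\varepsilon'_t|^2\le9\eta\Lambda^2w^2/\alpha .$$
With Lemma 5, these imply $\mathbb E|n_t|^4\lesssim\eta\tau^4$. Since $h_0\le1/\tau$ and $\mu^2=\eta$, we get $\mathbb EN_t^2\lesssim\eta\tau^2$. The theorem follows from $|\bar\varepsilon_t|^2\le2|\varepsilon'_t|^2+\Phi_t^2/2$. ∎

**Corollary 3.** *Let $A,C,\Sigma$ be constant, with $\Sigma\succ0$, $P_1\succ0$ and $(A,C)$ detectable. There is $\eta_0>0$ such that, for all $\eta\le\eta_0$, an efficient filter satisfies*
$$\sup_t\mathbb E|\hat\theta_t-k_t|^2=O(\eta\log(1/\eta))$$
*against every omniscient adversary. The constant depends only on the system. If $A$ has spectral radius at most one, the same holds for every $\eta<1/2$, with a constant that also depends on $\gamma$.*

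**Remark 2 (Comparison with earlier assumptions).** A uniformly stable matrix has spectral radius at most one, and an observable pair is detectable. So the second part of the corollary covers the dynamics considered in [5], with no dependence on the horizon. It also covers the constant-velocity and constant-acceleration models.

## 4 LOWER BOUNDS

We now show that the rate is optimal in $\eta$, and that a condition linking $\eta$ to $p$ is necessary. Both statements hold for all filters, efficient or not.

**Theorem 4.** *Let $d=m=1$, $C_t=1$ and $0<\eta<1/2$.*

*(a) There are a system with $p=1$, $\alpha=1/2$ and a causal adversary such that every filter has $\mathbb E\,\ell(\hat\theta_t-k_t)\ge\eta\ln(1/\eta)/160$ for all $t\ge2$.*

*(b) If $2\eta p\ge\gamma^2$, there are a system satisfying Assumptions 1 and 2 and a causal adversary such that every filter has $\mathbb E\,\ell(\hat\theta_t-k_t)\to\infty$.*

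*Proof.* (a) Take $A_t=1$, $\Sigma_t=1/2$ and $P_1=1$. Then $P_t=1$, $\zeta_t\sim N(0,2)$ and $k_{t+1}=k_t+\zeta_t/2$. Choose $x>0$ with $\mathbb P(\zeta_t>x)=\eta$, and let $\pi$ be the law of $\zeta_t$ given $\zeta_t>x$. On a corrupted round, the adversary reports $k_t$ plus an independent draw from $\pi$.

Condition on the observations and coins before time $t$, both clean and reported. Consider the events
$$\{b_t=0,\ \zeta_t>x\}\qquad\text{and}\qquad\{b_t=1,\ \zeta_t\le-1\}.$$
Each has probability at least $\eta/5$, and given either one, $y_t-k_t$ has law $\pi$. On the first, $k_{t+1}\ge k_t+x/2$. On the second, $k_{t+1}\le k_t-1/2$. Hence $|\hat\theta_{t+1}-k_{t+1}|\ge(x+1)/4$ with probability at least $\eta/5$.

Integrating the density of $\zeta_t$ over $[x,x+1]$ gives $\eta\ge e^{-(x+1)^2/4}/\sqrt{4\pi}$, so $\ln(1/\eta)\le2(x+1)^2$. Since $\ell(v)\ge\min\{v^2,\tau^2\}$ and $\tau^2\ge\ln(1/\eta)$, the claim follows.

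(b) The hypothesis gives $4\eta(1-\eta)(1+p)>1-\gamma^2+2\eta p\ge1$. Choose $\alpha>0$ so small that $A=\sqrt{(1-\alpha)(1+p)}$ satisfies $2A\sqrt{\eta(1-\eta)}>1$. Take $A_t=A$, $\Sigma_t=\alpha p$ and $P_1=p$, so that $P_t=p$ for all $t$. The adversary draws one uniform sign $\xi$, and adds $\xi\sqrt p\,A^{t-1}$ to the observation on each corrupted round.

Fix $n$, and let $E\subseteq\{1,\dots,n\}$ denote the set of corrupted times. Pair the outcome $(\theta_1,\xi,E)=(x,+1,E)$ with $(x+\sqrt p,-1,E^c)$, keeping the other noises fixed. The two outcomes give the same $y_1,\dots,y_n$, while their values of $\theta_{n+1}$ differ by $\sqrt p\,A^n$. The minimum of the $N(0,p)$ density and its shift by $\sqrt p$ has integral above $0.6$. Keeping only the sets of size $\lceil n/2\rceil$, we obtain
$$\mathbb E|\hat\theta_{n+1}-\theta_{n+1}|\ge0.3\sqrt p\,A^n\sum_E\min\{\mathbb P(E),\mathbb P(E^c)\}\ge\frac{0.3\sqrt{\eta p}}{n+1}\Big(2A\sqrt{\eta(1-\eta)}\Big)^n .$$
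This tends to infinity. The claim follows because $\mathbb E|k_t-\theta_t|\le\sqrt p$ and $\ell(v)\ge\tau|v|-\tau^2$. ∎

Let $\eta^*(p)$ be the supremum of the contamination rates at which bounded average loss is possible for all systems satisfying Assumption 1. Theorems 1 and 4 show that $\eta^*(p)=p^{-\Theta(1)}$ as $p\to\infty$, and that $1/2-\eta^*(p)=p^{\Theta(1)}$ as $p\to0$.

## 5 CONCLUSIONS & FUTURE WORK

Every Kalman filter with bounded prediction error can be made robust to a constant rate of arbitrary outliers. The tolerable rate is governed by that prediction error alone, and for scalar observations the optimal price is of order $\eta\log(1/\eta)$.

Several questions remain. We do not know whether Theorem 1 holds for the squared loss without Assumption 2. The exponents in our upper and lower bounds on $\eta^*(p)$ differ, and our constants are far from practical. We have not determined the best dependence on $m$, nor treated unknown dynamics.

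## APPENDIX

### A.1 Additional Theorems

**Lemma 5 (Gaussian tails).** *For $j\in\{2,4\}$, we have $\mathbb E|\zeta_t-\zeta_t^\circ|^j\le\eta\tau^j$.*

*Proof.* Since $S_t\preceq\kappa I$, we have $\mathbb E\exp(|\zeta_t|^2/(4\kappa))\le2^{m/2}$. Let $x=|\zeta_t|^2/\tau^2$. When $x>1$, the bound $\tau^2\ge8\kappa$ gives
$$x\le x^2\le e^{2(x-1)}\le\exp\big((|\zeta_t|^2-\tau^2)/(4\kappa)\big).$$
The right side has expectation at most $2^{m/2}e^{-\tau^2/(4\kappa)}\le\eta$. ∎

**Theorem 6 (Riccati equation; see [2]).** *The map*
$$\mathcal R_V(P)=A\big(P-PC^\top(I+CPC^\top)^{-1}CP\big)A^\top+V$$
*is monotone in $P\succeq0$ and in $V\succeq0$. If $(A,C)$ is detectable and $V\succ0$, its iterates from $0$ converge to a fixed point $\Pi(V)$. In particular, $\Pi(V)\succeq V$ and $\Pi$ is monotone in $V$.*

### A.2 Proofs of Lemmas and the Corollary

We omit the subscript $t$.

**Proof of Lemma 1.** The first claim follows from $\|a\|_F^2\le p$. By (1),
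$$FF^\top+GG^\top=I-P_{t+1}^{-1/2}\Sigma P_{t+1}^{-1/2}\preceq\rho^2I,$$
so the block matrix $[F\ \ G]$ has norm at most $\rho$. Also $(I-KC)PC^\top=KS-K(S-I)=K$, which means $Fa=G$. Thus $[F\ \ G]$ vanishes on the column space of $V=\binom{a}{-I}$.

Since $V^\top V=S$, the projection of $\binom x\delta$ onto that space has squared norm $(a^\top x-\delta)^\top S^{-1}(a^\top x-\delta)$. Apply the norm bound to the orthogonal component. ∎

**Proof of Lemma 2.** Assume inductively that $D\succeq0$ and $\Phi<\infty$. Let $L=D^{1/2}$ and $M=La$, and write $\varepsilon=Lx$ with $|x|^2=Q(\varepsilon;D)$. Then $e=M^\top x$. Put $\nu=\|M\|_F^2=\mathrm{tr}(a^\top Da)$. Cauchy–Schwarz gives $\nu\le\sqrt p\,\sigma$, so $h\nu\le c$.

It follows that $h|e|^2\le c|x|^2$. Also $h\sigma^2\le c\sigma/\sqrt p\le c\,\mathrm{tr}D$. Hence $g\le c\Phi$. Moreover $|\varepsilon|\le|x|\sqrt{\mathrm{tr}D}\le\Phi/2$.

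Let $J=I-hzMM^\top$, whose eigenvalues lie in $[1/2,3/2]$. By the Woodbury identity, $\tilde D=LJ^{-1}L\succeq0$. Hence $u=LJ^{-1}v$, where $v=\frac12hBM\psi$. Therefore
$$Q(\varepsilon-u;\tilde D)\le(x-J^{-1}v)^\top J(x-J^{-1}v)\le|x|^2-hz|e|^2-hB\psi^\top e+\tfrac12h^2B^2\nu|\psi|^2 .$$
Next, $J^{-1}\preceq I+(hz+2h^2\nu)MM^\top$ and $\|LM\|_F=\sigma$, so
$$\mathrm{tr}\tilde D\le\mathrm{tr}D+hz\sigma^2+2h^2\nu\sigma^2 .$$

To add these two bounds, we use three estimates:

- $|\psi|^2\le2s^2+2\beta^2\sigma^2$.
- $h\nu(B^2\beta^2+2)\le258c/\gamma^2\le\gamma/16$.
- $h^2B^2s^2\le1/(64\kappa)$, by (2).

They give
$$Q(\varepsilon-u;\tilde D)+\mathrm{tr}\tilde D\le\Phi-h\Gamma+\frac{\gamma h\sigma^2}{16}+\frac{\nu}{64\kappa}. \tag{8}$$

It remains to account for line 6. By (4) and the definition of $Q$ as a supremum,
$$Q(\varepsilon_{t+1};D_{t+1})\le\rho\big(Q(\varepsilon-u;\tilde D)+|\delta-\delta'|^2/\lambda\big).$$
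Lemma 1 gives $F^\top F\preceq\rho^2(I-aa^\top/\kappa)$ and $G^\top G\preceq\rho^2(I-S^{-1})\preceq\rho^2a^\top a$. Since $\mathrm{tr}(a^\top\tilde Da)=\mathrm{tr}(M^\top J^{-1}M)\ge\nu/2$,
$$\mathrm{tr}D_{t+1}\le\rho\big(\mathrm{tr}\tilde D-\nu/(2\kappa)+p\lambda\big).$$
Adding the last two displays and applying (8) proves $\Phi_{t+1}\le\rho(\Phi+Z)$. ∎

**Proof of Lemma 3.** Let $\bar s=s+\beta\sigma$ and $\chi=\mathbf 1\{|e|\le4(\sigma+s)\}$. We bound the two parts of $\Gamma$ separately.

*The correction.* We claim that
$$\mathrm{clip}(e+\zeta^\circ,\bar s)^\top e\ge\min\{|e|,\bar s\}\,|e|+e^\top\zeta^\circ-(4\tau/s)|e|^2 .$$
If $|e|\le s/2$, nothing is clipped and the claim is immediate. Otherwise it holds because clipping is 1-Lipschitz and $2\tau|e|\le(4\tau/s)|e|^2$.

Adding $n$ to the argument of the clip costs at most $|n||e|$. On a corrupted round, $\psi^\top e\ge-\bar s|e|$. Since $4B\tau/s=\gamma/8$,
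$$\mathbb E_t[B\psi^\top e]\ge Bf+(1-\eta)Be^\top\zeta^\circ-\frac\gamma8|e|^2-B|n||e|, \tag{9}$$
where $f=|e|\big((1-\eta)\min\{|e|,\bar s\}-\eta\bar s\big)$.

If $|e|<\bar s$, then $f\ge|e|^2/2-\eta\bar s|e|\ge|e|^2/4-\eta^2\bar s^2$. If $|e|\ge\bar s$, then $f=\gamma\bar s|e|\ge\gamma\beta|e|^2\chi/4$, because $\chi=1$ implies $|e|\le4\bar s/\beta$. Using $B\gamma\beta=16$, $B\beta^2=\gamma/4$ and $\eta^2\le1/4$, we get in both cases
$$Bf\ge4|e|^2\chi-2B\eta^2s^2-\gamma\sigma^2/8. \tag{10}$$

*The test.* Let $\Delta=|e|^2-\sigma^2$, and let $z^*$ be the value that $z$ takes on a clean round. If $z^*\Delta\ge0$, then $\mathbb E_t[z\Delta]\ge\gamma|\Delta|$. Otherwise $\mathbb E_t[z\Delta]\ge\gamma|\Delta|-2|\Delta|$, and one of two cases holds.

- $\Delta<0$ and $|r^*|>\sigma+s$. Then $\sigma-|e|\le|n|$, so $|\Delta|\le2\sigma|n|$.
- $\Delta>0$ and $|r^*|\le\sigma+s$. Then $|e|\le2(\sigma+s)+|n|$, so either $\chi=1$ or $|e|\le2|n|$. Hence $|\Delta|\le|e|^2\chi+4|n|^2$.

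We also have $|\Delta|\ge(|e|^2+\sigma^2)/2-2|e|^2\chi$. For $\chi=1$ this follows from $|\Delta|\ge\sigma^2-|e|^2$, and for $\chi=0$ from $|e|>4\sigma$. Altogether,
$$\mathbb E_t[z\Delta]\ge\frac\gamma2(|e|^2+\sigma^2)-4|e|^2\chi-4\sigma|n|-8|n|^2. \tag{11}$$

Combine (9), (10) and (11), so that the terms in $\chi$ cancel. The lemma then follows from
$$B|n||e|\le\frac\gamma8|e|^2+\frac{2B^2}\gamma|n|^2,\qquad4\sigma|n|\le\frac\gamma8\sigma^2+\frac{32}\gamma|n|^2 .\qquad∎$$

**Proof of Lemma 4.** Let $q=\sqrt p\,(|e|^2+\sigma^2+|n|^2)/(\Lambda\omega)$. By the definition of $\Lambda$, we have $q=\gamma(g+h|n|^2)/1024$. Recall that $\delta=r^*-\mathrm{clip}(r,\Lambda\omega)$. There are four cases, and $\delta'=0$ in the first three.

1. *Clean, with $|r|>\Lambda\omega$.* Here $|\delta|\le|r^*|$. Also $|r^*|\ge2\tau$, so $|r^*|\le2(|e|+|n|)$. Hence $R\le2\sqrt p\,|r^*|^2/(\Lambda\omega)\le16q$.

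2. *Clean, with $|r|\le\Lambda\omega$.* Here $\delta=0$. If $\sigma>w$, then $\omega\le2\sigma$ and $R=\sqrt p\,\omega/\Lambda\le4q$. Otherwise $\omega\le2w$ and $R\le2\sqrt p\,\mu\Lambda w$.

3. *Corrupted, with $\sigma>w$.* Here $|\delta|\le|e|+|n|+3\Lambda\sigma$ and $\sqrt p\,\lambda/\omega\in\{\Lambda,1/\Lambda\}$. Hence
$$R\le\sqrt p\,\Lambda(|\delta|^2+\omega^2)/\omega\le31\Lambda^4q\le31q/\mu .$$

4. *Corrupted, with $\sigma\le w$.* Here $\delta-\delta'=e+n$ and $\sqrt p\,\lambda/\omega\in\{\Lambda,\mu\Lambda\}$. Hence $R\le2q/\mu+2\sqrt p\,\Lambda w$. ∎

**Proof of Corollary 3.** For $v\ge1$, let $P_t(v)$ be the Kalman covariance when the measurement noise is $N(0,vI)$. Then $P_t(v)/v$ evolves under $\mathcal R_{\Sigma/v}$. Fix $j\ge1$ with $P_1\preceq j\Sigma$. By Theorem 6 and induction,
$$P_t(v)/v\preceq\Pi(j\Sigma/v)\qquad\text{for all }t. \tag{12}$$
So for each $v$ the covariances are bounded. Since $\Sigma\succ0$, both assumptions hold after rescaling the observations. Taking $v=1$ and applying Theorem 2 proves the first claim.

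Now let $A$ have spectral radius at most one, and let $\eta>\eta_0$. As $v\to\infty$, the matrix $\Pi(j\Sigma/v)$ decreases to a fixed point $\Pi_0$ of $\mathcal R_0$. We claim that $C\Pi_0C^\top=0$. If $\Pi_0\ne0$, write $\Pi_0=LL^\top$ with $L$ of full column rank. Then
$$LL^\top=AL(I+L^\top C^\top CL)^{-1}L^\top A^\top .$$
Thus $AL$ and $L$ have the same range, and $AL=L\bar A$ for a matrix $\bar A$ whose eigenvalues are among those of $A$. Cancelling $L$ and taking determinants gives $\det(I+L^\top C^\top CL)=(\det\bar A)^2\le1$. Hence $CL=0$, which proves the claim.

By (12), we can therefore choose $v$, depending only on the system and $\gamma$, such that $\mathrm{tr}(CP_t(v)C^\top)/v\le2^{-23}\gamma^4$ for all $t$. The learner adds independent $N(0,(v-1)I)$ noise to each observation and divides by $\sqrt v$. The result is an instance of our model with $\Lambda=1$, so Theorem 2 applies to it for every $\eta<1/2$.

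It follows that $\hat\theta_t$ is within bounded mean squared distance of the benchmark for the noisier instance. By (12), that benchmark and $k_t$ are both within bounded mean squared distance of $\theta_t$. Hence $\sup_t\mathbb E|\hat\theta_t-k_t|^2=O(1)$, which is $O(\eta\log(1/\eta))$ because $\eta_0<\eta<1/2$. ∎
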